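# The Capacity Region of Three-Receiver AWGN Broadcast Channels with Finite Multidimensional Constellations and Receiver Message Side Information Is Uncomputable

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies private-message broadcasting over the three-receiver AWGN broadcast channel with side information in group 4 of Asadi, Ong and Johnson. In this group, the weakest receiver knows only the message of the strongest receiver, and the in-between receiver does not know that message. We require the transmitter to use a given finite constellation, whose dimension is part of the problem. For six of the eight members of the group, we prove that no algorithm approximates the capacity region to a prescribed accuracy, and that no algorithm lists the rational rate triples outside it. Hence no computable inner and outer bounds coincide for all constellations. The proof is a reduction from the subgroup tests of Bowen, Chapman, Lubotzky and Vidick. The result does not concern the channel with only a power constraint.

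## I. Introduction

We ask how far capacity bounds can be tightened for the additive white Gaussian noise broadcast channel (AWGN BC) when side information links the weakest of three receivers to the strongest and skips the one in between. We show that, with a prescribed signal constellation, there is an algorithmic limit.

### A. Background

Without side information, the AWGN BC is degraded and superposition coding is optimal [5], [6]. This remains true for any finite constellation, and the resulting single-letter region can be evaluated numerically. With side information and only a power constraint, the two-receiver capacity region is known [7].

Asadi et al. [2] divided the 64 three-receiver configurations into eight groups and solved six groups. They treated groups 4 and 7 in [1]. For group 4, their inner bound uses dirty paper coding in two encoding orders, and their outer bound uses an enhanced channel. Related bounds appear in [3], [4].

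### B. Existing Results and Contributions

Algorithmic limits are known for other models, including network coding [8], finite-state channels [9], and Gaussian networks with one source and one destination [10]. The last paper also reviews recent results on relay and interference channels. For the general two-receiver BC, Marton's inner bound is not tight [11], and a characterization with unbounded auxiliary alphabets is known [12].

Our channel has one transmitter, three receivers, one private message per receiver, and white Gaussian noise. We show that its capacity region is uncomputable from the constellation, the power and the noise variances, for six members of group 4 (Theorem 5 and Corollary 1). These include the member whose only side information is that receiver 3 knows $M_1$. Deleting that single piece of side information makes the region computable.

The proof constructs a rate point that forces a code to pair up parts of its transmitted symbols. The pairing defines permutations, and the constellation forces them to nearly satisfy prescribed relations. Whether such permutations exist is undecidable [13], [14].

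## II. System Model

Receiver $i$ observes $Y_i=X+Z_i$, where $Z_i$ is white Gaussian noise of variance $N_i$ and $N_1\le N_2\le N_3$. We may take the channel to be physically degraded. The messages $M_1,M_2,M_3$ are independent and uniform, and receiver $i$ requests $M_i$.

Each block of $D$ channel uses, called a *symbol*, carries a point of a finite constellation $\mathcal X\subset\mathbb Q^D$. The average power is at most $P$. An *instance* is a rational tuple $(\mathcal X,P,N_1,N_2,N_3)$. Its capacity region is the closure of the set of rate triples, in bits per symbol, achievable with vanishing average error probability. Logarithms are binary, and $C(q)=\frac12\log(1+q)$.

In group 4, receiver 3 knows $M_1$ but not $M_2$, and receiver 2 does not know $M_1$. We call a member *regular* if receiver 2 knows $M_3$ only when receiver 1 does. These are the six members other than $\mathcal G_{14}\cup\mathcal G_{22}$ and $\mathcal G_{14}\cup\mathcal G_{25}$ in [1]. We write $\tilde R_1=R_1$ if receiver 1 knows $M_3$, and $\tilde R_1=R_1+R_3$ otherwise.

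A *test* consists of generators $a\in\{1,\dots,a_0\}$, a finite set $\mathcal W$ of words in them that is closed under taking subwords, and a family $\mathcal D$ of subsets of $\mathcal W$. An *action* assigns to each generator a permutation $t\mapsto t\cdot a$ of a nonempty finite set. A point $t$ *passes* if $\{w\in\mathcal W:t\cdot w=t\}\in\mathcal D$.

**Fact** ([13, Sec. 7], [14]). *There is an algorithm that maps a Turing machine to a test with the following properties. If the machine halts, every point passes in some action. Otherwise, the fraction of failing points is bounded away from zero over all actions.*

The tests in [13] are random choices among finitely many such conditions, and their words may contain inverses. To obtain our form, impose all the conditions at once, replace $a^{-1}$ by a new generator $\bar a$, and require $t\cdot a\bar a=t$. This changes the infimum of the failing fraction by at most a constant factor.

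## III. Auxiliary Channel: Proposed Inner and Outer Bounds

In this section, we first build an auxiliary channel and a target point from a test. We then relate the achievability of the target to the test.

### A. Construction

*Graphs.* Take $\chi=2|\mathcal W|+1$ colours. A *record* is a map $d$ that assigns to each $w\in\mathcal W$ either a pair (colour, bit) or the symbol $\bot$. Number the records $1,\dots,\nu$. Graph $a$ has vertices $1,\dots,10\nu+10+a$ and two kinds of edges:

- the *blank edges* are all pairs $\{i,i+1\}$ and $\{i,i+2\}$, together with $\{3,6\}$;
- the *edge of record $j$* is $\{10j,10j+5\}$.

Every blank edge lies in a blank triangle, and no record edge lies in a triangle. The blank graph has no nontrivial automorphism. Indeed, vertex 1 is the only vertex of degree 2 adjacent to a vertex of degree 5. Degrees then fix 2, 3 and 6, and the other vertices are fixed in increasing order.

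*Cells.* One input symbol describes a *cell* of $\chi$ *nodes*, one of each colour. For each $a$, a node has two copies of graph $a$, called *outlet $a$* and *inlet $a$*. The vertices of the outlets are *source ports*, and those of the inlets are *sink ports*. Let $k$ be the number of ports in a cell.

The *seed* of a node is either a bit or a list of blank edges, one for each outlet. Let $\Sigma$ be the set of seed tuples of a cell. A *labelling* of a cell consists of $\sigma\in\Sigma$ and one chosen edge in each outlet and inlet, subject to two rules at each node.

1. If the seed is a list, the outlets carry the listed edges.
2. If the seed is a bit $b$ and the node has colour $c$, define a record $d$ as follows. For the empty word, $d(\emptyset)=(c,b)$. If inlet $a$ carries the edge of record $d'$, then $d(aw)=d'(w)$. If it carries a blank edge, then $d(aw)=\bot$. Every outlet must carry the edge of $d$. If $d$ has no entry $\bot$, the set $\{w:d(w)\text{ has colour }c\}$ must belong to $\mathcal D$, and $d(w)=(c,b)$ must hold on this set.

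The endpoints of the chosen edges are *active*. Every labelling has $g=2\chi a_0$ active source ports and $g$ active sink ports.

*Input.* Fix an integer $\ell\ge1$. An input $s\in\mathcal S$ consists of a labelling and, for each port $e$,

- a pair $x_e=(\alpha_e,\beta_e)\in\mathbb F_2^\ell\times\mathbb F_2^\ell$;
- a state $z_e\in\{0,1,2,3\}$, which is nonzero exactly when $e$ is active.

*Outputs.* Let $f_0,f_1,f_2,f_3$ map $(\alpha_e,\beta_e)$ to $0,\alpha_e,\beta_e,\alpha_e+\beta_e$, respectively. Let $\mathbf e_v$ be the standard basis vector indexed by $v$. Put $\psi(0)=0$ and $\psi(j)=3\mathbf e_j-(1,1,1)$ for $j=1,2,3$. The vector $\psi=(\psi(z_e))_e$ has squared norm $12g$. Omitting the index $e$ denotes the tuple over all ports. Define
$$B_1=(x,\ \sigma,\ \psi/\ell+Z),\qquad B_2=(\alpha,\ \mathbf e_\beta+Z'),\qquad A=(z_e,f_{z_e}(x_e))_e,$$
where $Z$ and $Z'$ are standard Gaussian vectors.

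Let $\mathscr R_\ell$ be the closure of the set of triples $(r_1,r_2,\lambda)$ satisfying
$$nr_1\le I(S^n;B_1^n|V),\qquad nr_2\le I(V;B_2^n),\qquad n\lambda\ge H(A^n|U)$$
for some $n$, some independent finite $U,V$, and some function $S^n(U,V)$. Concatenation shows that $\mathscr R_\ell$ is convex.

*Target.* Let $c_\ell<1$ be the capacity of the channel $\beta\mapsto\mathbf e_\beta+Z'$. By symmetry, the uniform input attains it. For $q$ uniform on $\{1,2,3\}$, let
$$\iota_\ell=I\big(q;\sqrt2\,\psi(q)/\ell+Z\big)=(6+o(1))\,\ell^{-2}\log e,$$
where the last step is the first-order low-SNR expansion. The target is the computable point
$$\tau_\ell=(\log|\Sigma|+g\iota_\ell,\ \ k\ell+c_\ell,\ \ g\ell+1).$$

### B. Proposed Inner Bound

**Theorem 1.** *If every point passes in some action, then $\tau_\ell\in\mathscr R_\ell$ for every $\ell$.*

*Proof:* Colour the points so that $t$ and $t\cdot w$ have different colours whenever they are distinct and $w\in\mathcal W$. Greedy colouring needs at most $\chi$ colours. Take disjoint copies with cyclically shifted colours. The points then form the nodes of $n$ cells, where $n$ can be arbitrarily large.

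Pair outlet $a$ of node $t\cdot a$ with inlet $a$ of node $t$, vertex by vertex. Draw the seeds independently and uniformly, and let each inlet carry the same edge as its outlet. Induction on word length defines all records. Each entry $d_t(w)$ is either $\bot$ or the colour and bit of $t\cdot w$, so rule 2 holds.

For each active pair $(e,e')$, draw $(z_e,z_{e'})$ uniformly from $\{(1,2),(2,1),(3,3)\}$. Draw $\alpha$ uniformly. Draw a codeword $G$ uniformly from a capacity-approaching code for $\beta\mapsto\mathbf e_\beta+Z'$. For every pair of ports, set
$$\beta_e=\alpha_{e'}+G_e,\qquad \beta_{e'}=\alpha_e+G_{e'}.$$
Let $U=(\sigma,z)$ and $V=(\alpha,G)$. Then
$$I(S^n;B_1^n|V)=n(\log|\Sigma|+g\iota_\ell),\qquad \tfrac1nI(V;B_2^n)\to k\ell+c_\ell.$$
Given $U$ and $G$, the two ports of an active pair reveal the same $\ell$ bits in $A^n$. Hence $H(A^n|U)\le ng\ell+H(G)\le n(g\ell+1)$. ∎

### C. Proposed Outer Bound

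We need two combinatorial lemmas. Let $\mathrm{Src}$ and $\mathrm{Snk}$ be the source and sink ports of $n$ cells. A set $O$ of ports *obeys* $\sigma\in\Sigma^n$ if, at each node with a list seed, its source ports are exactly the endpoints of the listed edges.

**Lemma 1.** *Suppose that all but a fraction $1/(2kL^2)$ of $\Sigma^n$ is obeyed by members of a family $\mathcal F$. For each $T\subseteq\mathrm{Src}$, some union of at most $kL$ intersections, each of $L$ members of $\mathcal F$, has a source part that differs from $T$ in at most $2k^2L(1-1/|\Sigma|)^{L-1}n$ ports.*

*Proof:* Fix a source position $i$ within a cell, and let $E_i\subset\Sigma$ be the seeds that list it. Draw $\sigma^1$ uniformly. Given $\sigma^1$, draw the entries of $\sigma^2,\dots,\sigma^L$ independently as follows. In a cell where $T$ contains position $i$, draw uniformly from whichever of $E_i$ and $\Sigma\setminus E_i$ contains the entry of $\sigma^1$. In other cells, draw uniformly from $\Sigma$. Each $\sigma^j$ is uniform.

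Intersect $L$ sets that obey these sequences. A port of $T$ at position $i$ is forced into the intersection with probability at least $1/|\Sigma|$. Every other source port is forced out by each of $\sigma^2,\dots,\sigma^L$ with conditional probability at least $1/|\Sigma|$. This holds because each vertex meets at least two blank edges, and any two vertices are avoided by some blank edge.

Repeat this $L$ times for each $i$, and take the union. The expected number of source ports not forced to agree with $T$ is at most half the stated bound. With probability at least $1/2$, all the drawn sequences are obeyed by members of $\mathcal F$. The claim follows. ∎

The next lemma is a form of the known stability of Boolean homomorphisms [15]. We derive it from the linearity test.

**Lemma 2.** *Let $|I|=|J|=N$. Suppose that $\phi:2^I\to2^J$ preserves sizes, pairwise unions and pairwise intersections, each up to $\eta N$ elements. Then some bijection $\pi:I\to J$ satisfies $|\phi(T)\triangle\pi(T)|=O(\eta N)$ for all $T$.*

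*Proof:* The sets $T\triangle T'$ and $T\cap T'$ partition $T\cup T'$. Hence $\phi$ also preserves $\triangle$ up to $O(\eta N)$ elements.

The distance of a Boolean function from the nearest linear function is at most its probability of violating additivity on a uniform pair [16]. Apply this to each coordinate of $\phi$. We obtain sets $I_j\subseteq I$ such that
$$\phi'(T)=\{j:|I_j\cap T|\text{ is odd}\}$$
is within $O(\eta N)$ of $\phi(T)$ on average over $T$. Writing $T=T'\triangle(T\triangle T')$ with $T'$ uniform extends this to every $T$.

Taking $T=I$ shows that all but $O(\eta N)$ of the $I_j$ are nonempty. Taking $T$ random with density $1/4$ gives
$$\textstyle\sum_j\frac12(1-2^{-|I_j|})\le N/4+O(\eta N).$$
So all but $O(\eta N)$ of the $I_j$ are singletons. Taking $T$ to be the union of these singletons shows that this union has $N-O(\eta N)$ elements. They therefore define a bijection after $O(\eta N)$ changes. ∎

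We now state the outer bound.

**Theorem 2.** *If $\tau_\ell\in\mathscr R_\ell$ for every $\ell$, then there are actions with an arbitrarily small fraction of failing points.*

*Proof:* For each $\ell$, choose $n$, $U$, $V$ and $S^n$ that attain $\tau_\ell$ within a sufficiently small $\gamma_\ell\le\ell^{-3}$. We drop the superscript $n$. Asymptotic notation refers to $\ell\to\infty$ with the test fixed, and is uniform over the sets involved. *Typically* means with probability $1-o(1)$.

**Step 1: Consequences of the three rates.** Since $I(x;B_2)\le n(k\ell+c_\ell)$, we have $I(x;B_2|V)\le n\gamma_\ell$. In a single cell, $I(x;B_2)$ vanishes only when $x$ is deterministic. By compactness, for every single-cell law, $H(x)$ is at most $\ell^{-3}/2$ plus a constant (depending on $\ell$) times $I(x;B_2)$. Apply this in each cell, conditioned on $V$ and on $x$ in the earlier cells. For small $\gamma_\ell$, the chain rule gives $H(x|V)\le n\ell^{-3}$.

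Also, $I(V;B_2)\le H(\alpha)+nc_\ell$, and independence gives $I(V;A)\le H(A|U)$. Therefore
$$H(\alpha)\ge nk\ell-n,\qquad H(A)\le H(A|U)+H(x|V)+H(z)\le ng\ell+O(n).\tag{1}$$

Next, $I(S;B_1|x)\ge I(S;B_1|V)-H(x|V)$. The Gaussian energy bound gives
$$I(S;B_1|x)\le H(\sigma|x)+\frac{\log e}{2\ell^2}\Big(12gn-\mathbb E\big\|\mathbb E[\psi|x,\sigma]\big\|^2\Big).$$
Comparing with the first coordinate of $\tau_\ell$, we obtain
$$H(\sigma|x)=n\log|\Sigma|-o(n),\qquad \mathbb E\big\|\mathbb E[\psi|x,\sigma]\big\|^2=o(n).\tag{2}$$

A law on $\Sigma^n$ with divergence $\Delta$ from the uniform law can be coupled to it at expected Hamming distance at most $\sqrt{n\Delta}$ [17]. So we can generate from $(x,\sigma)$ and fresh randomness a uniform sequence $\sigma^*$, independent of $x$, at expected distance $o(n)$ from $\sigma$.

Put $\Omega=(x,\sigma,\sigma^*)$ and $\bar p_e=\Pr(z_e\ne0\,|\,\Omega)$. If $e$ is a source port whose node has a list seed in $\sigma^*$, let $p_e\in\{0,1\}$ be the value prescribed by that list. Otherwise, let $p_e$ be $\bar p_e$ rounded down to a multiple of $1/\ell$. Then
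$$\mathbb E\sum_e|p_e-\bar p_e|=o(n),\qquad H(\sigma^*,p)=o(n\ell).$$
For $\theta\in[0,1)$, the level set $O_\theta=\{e:p_e>\theta\}$ obeys $\sigma^*$.

The coordinates of $\mathbb E[\psi|\Omega]$ are $3\Pr(z_e=j|\Omega)-\bar p_e$. By (2) and the Cauchy–Schwarz inequality, changing $o(n)$ states on average produces states $\tilde z_e$ with
$$\Pr(\tilde z_e=j\,|\,\Omega)=p_e/3,\qquad j=1,2,3.$$
Let $\tilde A_e=(\tilde z_e,f_{\tilde z_e}(x_e))$. Since $\sum_e\bar p_e=2gn$, (1) gives
$$2H(\tilde A)\le\ell\,\mathbb E\sum_ep_e+o(n\ell).\tag{3}$$

**Step 2: The main inequality.** Let $\Pi$ be a function of $\Omega$ that determines $(\sigma^*,p)$ and has entropy $o(n\ell)$. Write $H_\Pi$ for entropy under the conditional law given the value of $\Pi$. For any ordering of the ports determined by $\Pi$, put
$$H_e=H_\Pi(x_e|x_{<e}),\qquad H'_e=H_\Pi(\alpha_e|x_{<e}).$$
Each single $\tilde z_e$ is independent of $x$ given $\Pi$. Hence
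$$H(\tilde A)\ge I(x;\tilde A|\Pi)\ge\mathbb E\sum_e\frac{p_e}{3}\sum_{j=1}^3H_\Pi\big(f_j(x_e)\,\big|\,x_{<e}\big).$$
Any two of $f_1,f_2,f_3$ determine $x_e$. So the inner sum is at least $\frac32H_e$, and also at least $H'_e+H_e$. With (3), this yields
$$\mathbb E\sum_ep_e\Big[H_e-\ell+\tfrac13(2H'_e-H_e)^+\Big]\le o(n\ell).\tag{4}$$
Moreover, (1) shows that every set $O$ determined by $\Pi$ satisfies
$$H(x_O|\Pi)\ge H(\alpha)-H(\Pi)-\ell\,\mathbb E|O^c|\ge\ell\,\mathbb E|O|-o(n\ell).\tag{5}$$

**Step 3: Tight sets.** For the realized $x$, let $F(O)=-\frac1\ell\log\Pr(x_O)$. Typically, all sets $O,O'$ simultaneously satisfy
$$\begin{aligned}
F(O\cup O')+F(O\cap O')&\le F(O)+F(O')+o(n),\\
F(O)\le F(O\cup O')&\le F(O)+2|O'\setminus O|+o(n),\\
F(O)&\ge|O|-o(n).
\end{aligned}\tag{6}$$
To see this, note that the ratios
$$\frac{\Pr(x_O)\Pr(x_{O'})}{\Pr(x_{O\cup O'})\Pr(x_{O\cap O'})},\qquad\frac{2^{-2\ell|O'\setminus O|}}{\Pr(x_{O'\setminus O}|x_O)},\qquad\frac{2^{-\ell|O^c|}}{\Pr(\alpha|\alpha_O)}$$
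have mean at most 1. By Markov's inequality and a union bound over the $4^{nk}$ pairs, they are typically all below $2^{n\sqrt\ell}$. Also, by (1), typically $-\log\Pr(\alpha)\ge nk\ell-o(n\ell)$.

Call $O$ *tight* if $F(O)\le|O|+o(n)$. By (6), tightness is preserved by a union, by an intersection, and by changing $o(n)$ ports. It is also preserved by a number of such operations that grows sufficiently slowly with $\ell$.

Take $\Pi=(\sigma^*,p)$ and order the ports by decreasing $p_e$. Then $\sum_ep_eH_e=\int_0^1H_\Pi(x_{O_\theta})\,d\theta$. Since $\Pr(x_O|\Pi)\le\Pr(x_O)/\Pr(\Pi)$, we have
$$\ell\,\mathbb EF(O_\theta)\le H(x_{O_\theta}|\Pi)+H(\Pi).$$
Let $\theta$ be uniform and independent of everything else. Then (4) gives $\mathbb E[F(O_\theta)-|O_\theta|]\le o(n)$. This difference is always at least $-nk$ and typically at least $-o(n)$. So $O_\theta$ is typically tight.

Now $\sigma^*$ is uniform given $x$, so Lemma 1 applies with $L\to\infty$ slowly. For typical $x$, every $T\subseteq\mathrm{Src}$ is thus the exact source part of a tight set $O(T)$. For the other $x$, put $O(T)=T$. Applying Gibbs' inequality on the typical event and the alphabet bound elsewhere gives
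$$H(x_O|O)\le\ell\,\mathbb E|O|+o(n\ell)\quad\text{for }O=O(T)\cup O(T'),\tag{7}$$
for any fixed $T,T'$.

**Step 4: The source variables are nearly uniform.** We use the following greedy principle twice. Let $|J|\le nk$ and $\varphi(e,T)\in[0,1]$. Suppose that $\sum_{e\in J\setminus T}\varphi(e,T)=o(n)$ for all $T\subseteq J$. Then repeatedly choosing a minimizing $e$ orders $J$ so that $\sum_e\varphi(e,\mathrm{pred}(e))=o(n)$, where $\mathrm{pred}(e)$ is the set of predecessors of $e$.

Fix $T\subseteq\mathrm{Src}$, and put $O'=O(T)$ and $\Pi=(\sigma^*,p,O')$. For $T\subseteq T'\subseteq\mathrm{Src}$, let $O''=O'\cup O(T')$. By (1) and (7),
$$\begin{aligned}
H(\alpha_{\mathrm{Src}\setminus T'}|x_{O'\cup T'},\Pi)&\ge H(\alpha)-H(\Pi,O'')-H(x_{O''}|O'')-\ell\,\mathbb E|\mathrm{Snk}\setminus O''|\\
&\ge\ell\,|\mathrm{Src}\setminus T'|-o(n\ell).
\end{aligned}$$
Subadditivity and the greedy principle give a fixed ordering of $\mathrm{Src}\setminus T$ with
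$$\sum_e\big[\ell-H(\alpha_e|x_{O'\cup\mathrm{pred}(e)},\Pi)\big]=o(n\ell).\tag{8}$$

Let $\Lambda$ be the set of ports of $\mathrm{Src}\setminus T$ that are listed by $\sigma^*$. Order all ports as follows: first $O'$ by decreasing $p_e$, then $\Lambda$ as in (8), then the rest by decreasing $p_e$. Since $p_e=1$ on $\Lambda$,
$$\sum_ep_eH_e=\int_0^1\big[H_\Pi(x_{O_\theta\cap O'})+H_\Pi(x_{O_\theta\cup O'})-H_\Pi(x_{O'})\big]d\theta.$$
By (5) and (7), the mean of this sum is at least $\ell\,\mathbb E\sum_ep_e-o(n\ell)$. So (4) gives $\mathbb E\sum_{e\in\Lambda}(2H'_e-H_e)^+=o(n\ell)$, while (8) gives $\mathbb E\sum_{e\in\Lambda}(\ell-H'_e)=o(n\ell)$. As $H_e\le H_\Pi(x_e|x_T)$ on $\Lambda$, we obtain
$$\mathbb E\sum_{e\in\Lambda}\big[2\ell-H_\Pi(x_e|x_T)\big]=o(n\ell).$$
For $e\in\mathrm{Src}\setminus T$, the event $e\in\Lambda$ is independent of $x$ and has probability at least $1/|\Sigma|$. Conditioning reduces entropy, so
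$$\sum_{e\in\mathrm{Src}\setminus T}\big[2\ell-H(x_e|x_T)\big]=o(n\ell).$$
This holds for every $T$. The greedy principle now gives $H(x_{\mathrm{Src}})\ge2\ell|\mathrm{Src}|-o(n\ell)$. Hence typically $F(\mathrm{Src})\ge2|\mathrm{Src}|-o(n)$, and by (6),
$$F(O)\ge2|O\cap\mathrm{Src}|-o(n)\quad\text{for all }O.\tag{9}$$

**Step 5: A pairing of the ports.** Put $\xi(O)=|O\cap\mathrm{Snk}|-|O\cap\mathrm{Src}|$. By (9), tight sets have $\xi\ge-o(n)$. Call a tight set *balanced* if $|\xi|=o(n)$. Since
$$\xi(O\cup O')+\xi(O\cap O')=\xi(O)+\xi(O'),$$
unions and intersections of balanced sets are balanced.

Every labelling has equally many active sources and sinks, so $\mathbb E\,\xi(O_\theta)=o(n)$. Therefore $O_\theta$ is typically balanced. By Lemma 1, for typical $x$ we may choose all the sets $O(T)$ to be balanced.

Two balanced sets with the same source part differ in $\xi(O\cup O')-\xi(O\cap O')=o(n)$ ports. Thus $\phi(T)=O(T)\cap\mathrm{Snk}$ satisfies Lemma 2 with $\eta=o(1)$. We obtain a bijection $\pi:\mathrm{Src}\to\mathrm{Snk}$ that depends only on $x$. It maps the source part of every balanced set to its sink part, up to $o(n)$ ports. For atypical $x$, choose $\pi$ arbitrarily. Applying this to $O_\theta$ and integrating over $\theta$ gives
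$$\mathbb E\sum_{e\in\mathrm{Src}}|\bar p_{\pi(e)}-\bar p_e|=o(n).\tag{10}$$

**Step 6: From the pairing to an action.** Fix an $x$ given which both the sum in (10) and the distance between $\sigma$ and $\sigma^*$ have mean $o(n)$. Let $\gamma=1/(2|\mathcal W|^2)$. Call a cell *clean* at a value of $\Omega$ if $\sigma=\sigma^*$ in it and its sink ports $f$ satisfy
$$\textstyle\sum_f|\bar p_f-\bar p_{\pi^{-1}(f)}|\le\gamma.$$
The expected number of cells that are not clean is $o(n)$.

Consider any collection of windows, each consisting of $O(1)$ cells, such that each cell lies in $O(1)$ windows. Under $\sigma^*$, each assignment of seeds to a window has probability bounded below. Hence all but $o(n)$ windows have this property: *every assignment of seeds occurs at some value of $\Omega$ at which the whole window is clean.*

First, give each inlet $Q$ the window consisting of its own cell and the cells meeting $\pi^{-1}(Q)$. Suppose that this window has the property, and assign list seeds throughout it. Then $\bar p$ takes only the values 0 and 1 on $\pi^{-1}(Q)$. Since $\gamma<1$, the listed ports in $\pi^{-1}(Q)$ must map to an edge of $Q$, for every choice of lists.

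Within each outlet, $\pi^{-1}(Q)$ therefore meets all blank edges in the same number of ports. A triangle excludes the number 1. So $\pi^{-1}(Q)$ is one whole outlet, and by its size it has the same index $a$ as $Q$. On this outlet, $\pi$ maps blank triangles to triangles, and hence blank edges to blank edges. It is therefore the identity on vertex numbers.

Call these inlets *good*. If inlet $a$ of node $t$ is good, let $t\cdot a$ be the node of the corresponding outlet. These partial maps are injective. Extend them to permutations of the nodes.

Second, give each node $t$ the window containing the nodes $t\cdot w$, $w\in\mathcal W$. For all but $o(n)$ nodes $t$, this window has the property and contains only good inlets. Assign the bit 1 to $t$ and the bit 0 to all other nodes in the window. Condition on a corresponding value of $\Omega$ at which the window is clean.

Each outlet in the window now carries a record edge. A blank edge through a vertex $10j$ ends at a vertex that belongs to no record edge. By cleanness, for paired copies in the window, the probability of any set of records at the inlet is thus at least its probability at the outlet minus $\gamma$.

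By induction along $w$, the entry $d_t(w)$ equals the colour and bit of $t\cdot w$ except with probability $|w|\gamma$. Since $|w|<|\mathcal W|$, all entries are correct together with positive probability. Rule 2 then says that the set of $w$ for which $t\cdot w$ has the colour of $t$ belongs to $\mathcal D$. It also says that $t\cdot w$ has bit 1 for each such $w$, so $t\cdot w=t$. Hence $t$ passes, and only $o(n)$ of the $\chi n$ nodes fail. ∎

## IV. Group 4: Proposed Inner and Outer Bounds

In this section, we first embed the auxiliary channel in an AWGN BC. We then bound its capacity region from both sides and derive the main result. Throughout, the member of group 4 is regular.

### A. Construction

Fix $\ell$ and a rational $\delta\in(0,1/3]$, and write $\tau_\ell=(r_1,r_2,\lambda)$. For a large integer $\mu$, take
$$N_1=1,\quad N_2=\mu^4,\quad N_3=\mu^8,\qquad X'(s)=(\mu^3\mathbf e_\alpha,\ \mu^2\mathbf e_\beta,\ \mu\mathbf e_\sigma,\ \psi/\ell).$$
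The signal $X'(s)$ has a constant energy $E_0=O(\mu^6)$. Let $Y_i'$ be its noisy version at receiver $i$. We can compute $\mu$ such that $2\log|\mathcal S|\le\delta(1+N_2)$ and such that, for every $n$ and every law of $(V,S^n)$,
$$\begin{gathered}
0\le I(S;B_1|V)-I(S;Y_1'|V)\le n\delta,\\
|I(V;B_2)-I(V;Y_2')|\le n\delta,\qquad I(S;Y_3')\le n\delta.
\end{gathered}\tag{11}$$
Indeed, as $\mu\to\infty$, receiver 1 recovers $(\alpha,\beta,\sigma)$ and receiver 2 recovers $\alpha$ with vanishing maximal error probability, so Fano's inequality applies to each symbol. The last two components at receiver 2, and all components at receiver 3, have energy-to-noise ratio $O(\mu^{-2})$. The remaining noisy components are exactly those of $B_1$ and $B_2$.

We append a second signal in $m$ dimensions. Put $\kappa_i=mC(1/N_i)$, and let $\mathcal A$ be the alphabet of $A$.

**Lemma 3.** *One can compute $m$ with $\kappa_3\ge\lambda+1$, and disjoint sets $\mathcal K_v\subset\mathbb Q^m$ of size $2^m$ for $v\in\mathcal A$, with the following properties.*

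*(i) If $K$ is uniform on $\mathcal K_v$, then $\mathbb E\|K\|^2<m$ and $I(K;K+Z_i)>\kappa_i-\delta$ for $i=1,3$.*

*(ii) For every law of $(A,K)$ with $K\in\mathcal K_A$, we have $I(K;K+Z_3)\ge H(A)-\delta$.*

*Proof:* Draw all points independently from $\mathcal N(0,(1-m^{-2})I_m)$, and let $m\to\infty$. With probability tending to 1, the mean energy $E_v$ of each set lies in $(m-2/m,m)$.

Let $\jmath$ be the information density of this Gaussian input over channel $i$. The usual soft-covering estimate (cf. [18]), obtained from Jensen's inequality, is
$$\mathbb E\,I(K;K+Z_i)\ge\mathbb E\jmath-\mathbb E\log(1+2^{\jmath-m}).$$
The last term vanishes, since $\jmath$ is a sum of $m$ independent terms with mean at most $1/2$ and uniformly exponential tails. Also, $I(K;K+Z_i)\le mC(E_v/(mN_i))$, and this bound has mean at most $\mathbb E\jmath$. The gap in it therefore tends to zero in probability, which gives (i).

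Choose a rational $\epsilon>0$ with $\log(1+\epsilon|\mathcal A|)\le\delta$. Two points lie within a fixed distance of each other with probability $m^{-m/2}2^{O(m)}$. So, with probability tending to 1, all pairs of points $y,y'$ satisfy
$$\exp(-\|y-y'\|^2/8N_3)<\epsilon.\tag{12}$$
The Bhattacharyya bound for mixtures [19] states that
$$I(K;K+Z_3)\ge-\mathbb E\log\sum_y\Pr(K=y)\,e^{-\|K-y\|^2/8N_3}.$$
Under (12), this is at least $-\mathbb E\log(\Pr(A)+\epsilon)\ge H(A)-\log(1+\epsilon|\mathcal A|)$, which gives (ii).

Finally, (i) and (12) are strict inequalities between computable continuous functions of the points. A search over $m$ and rational points therefore finds a solution. ∎

The instance uses
$$\mathcal X=\{(X'(s),y):s\in\mathcal S,\ y\in\mathcal K_{A(s)}\},\qquad DP=E_0+m.$$
Thus the second signal $K$ has average power at most 1 per dimension. Write $Y_i=(Y_i',Y_i'')$ for the two parts of the output. Compute a nonnegative rational triple $\mathbf R$ for which
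$$\kappa_1+r_1-\tilde R_1\in[2\delta,3\delta],\qquad r_2-R_2\in[\delta,2\delta],\qquad\kappa_3-\lambda-R_3\in[\delta,2\delta].\tag{13}$$
This is possible because (13) implies $\tilde R_1\ge\kappa_1>R_3>0$ and $R_2>0$.

### B. Proposed Inner Bound

As in [1], one codebook carries the multiplexed message $[m_1,m_3]$ and another carries $m_2$.

**Theorem 3.** *If $\tau_\ell\in\mathscr R_\ell$, then $\mathbf R$ lies in the capacity region.*

*Proof:* Take $U$, $V$ and $S^n$ that approach $\tau_\ell$. Let $J$ consist of $n$ independent uniform indices in $\{1,\dots,2^m\}$. In symbol $i$, send $X'(S_i)$ and the $J_i$-th point of $\mathcal K_{A_i}$. By (11) and Lemma 3(i),
$$\begin{aligned}
I(U,J;Y_1|V)&\ge I(U;Y_1'|V)+I(J;Y_1''|U,V)\ge I(S;B_1|V)+n(\kappa_1-2\delta),\\
I(V;Y_2)&\ge I(V;B_2)-n\delta,\\
I(U,J;Y_3)&\ge I(J;Y_3''|U,A)-H(A|U)\ge n(\kappa_3-\delta)-H(A|U).
\end{aligned}$$
Over many such blocks, use a random $(U,J)$-codebook for $[m_1,m_3]$ and an independent random $V$-codebook for $m_2$. The mean power is strictly below the limit.

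Receiver 2 decodes $m_2$. Receiver 3 uses $m_1$ to decode $m_3$. Receiver 1 decodes $m_2$, which is possible by degradedness, and then the unknown part of $[m_1,m_3]$. Decoding succeeds when $n\tilde R_1$, $nR_2$ and $nR_3$ are below the three displayed informations. Taking the closure and using (13) proves the claim. ∎

### C. Proposed Outer Bound

**Theorem 4.** *If $\mathbf R$ lies in the capacity region, then $(r_1-4\delta,\ r_2-4\delta,\ \lambda+4\delta)\in\mathscr R_\ell$.*

*Proof:* Take reliable codes of $n\to\infty$ symbols whose rates tend to $\mathbf R$. Choose a preimage $s$ for each constellation point. Set $V=M_2$. If receiver 1 knows $M_3$, set $U=M_1$ and $W=M_3$. Otherwise, set $U=(M_1,M_3)$ and let $W$ be constant. In the latter case, receiver 1 can decode $M_1$ and then imitate receiver 3. Since the member is regular, Fano's inequality gives, up to terms $o(n)$,
$$n\tilde R_1\le I(X;Y_1|V,W),\qquad nR_2\le I(V;Y_2|W),\qquad nR_3\le I(U,W;Y_3).$$

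*Receiver 1.* For $i=1,2$, define
$$\Delta_i=\tfrac{nm}{2}\log2\pi e(1+N_i)-h(Y_i''|V,W,Y_1')\ge0.$$
Then $n\tilde R_1\le I(S;Y_1'|V,W)+n\kappa_1-\Delta_1+o(n)$. By (11) and (13),
$$I(S;B_1|V,W)\ge n(r_1-3\delta)-o(n),\qquad\Delta_1\le n\log|\mathcal S|+o(n).$$

*Receiver 2.* Put $\rho=2/(1+N_2)$. The conditional entropy power inequality, used as in [6], and convexity give
$$2^{-2\Delta_2/nm}\ge\rho\,2^{-2\Delta_1/nm}+1-\rho\ge2^{-2\rho\Delta_1/nm}.$$
Hence $\Delta_2\le\rho\Delta_1\le n\delta+o(n)$. By degradedness, $I(V;Y_2''|W,Y_2')\le\Delta_2$. Therefore
$$I(V;B_2|W)\ge I(V;Y_2|W)-\Delta_2-n\delta\ge n(r_2-4\delta)-o(n).$$

*Receiver 3.* Let $\Theta_i$ consist of $U$, $W$, the symbols of $Y_3''$ before time $i$, and the symbols of $A$ after time $i$. Replacing $A_i$ by $Y''_{3,i}$ one symbol at a time and using Lemma 3(ii), we obtain
$$I(K;Y_3''|U,W)-H(A|U,W)=\sum_i\big[I(K_i;Y''_{3,i}|\Theta_i)-H(A_i|\Theta_i)\big]\ge-n\delta.$$
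It follows that
$$I(U,W;Y_3)=I(X;Y_3)-I(X;Y_3|U,W)\le n(\kappa_3+2\delta)-H(A|U,W).$$
By (13), $H(A|U,W)\le n(\lambda+4\delta)+o(n)$.

For each value of $W$, the variables $U$ and $V$ are independent and determine $S^n$. Since $\mathscr R_\ell$ is convex and closed, averaging over $W$ and letting $n\to\infty$ proves the theorem. ∎

### D. Evaluation of the Proposed Inner and Outer Bounds

We now combine the four bounds.

**Theorem 5.** *Fix a regular member of group 4. There is an algorithm that, given a Turing machine, lists a sequence of finite-constellation instances, each with a rational rate triple. All the triples lie in their capacity regions if and only if the machine halts.*

*Proof:* Form the test given by the Fact. List the instances and triples of Section IV-A for all $\ell\ge1$ and all $\delta\in\{\frac13,\frac14,\dots\}$.

If the machine halts, Theorems 1 and 3 place every triple in its capacity region. Conversely, suppose that every triple lies in its capacity region. Letting $\delta\to0$ in Theorem 4 gives $\tau_\ell\in\mathscr R_\ell$ for every $\ell$. By Theorem 2 and the Fact, the machine halts. ∎

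**Corollary 1.** *For each regular member of group 4, and for finite constellations of unrestricted dimension:*

*(a) No algorithm lists exactly the pairs (instance, rational triple) for which the triple lies outside the capacity region.*

*(b) No algorithm, given an instance and a rational $\eta>0$, always returns a rational polytope within Hausdorff distance $\eta$ of the capacity region.*

*Proof:* With Theorem 5, an algorithm as in (a) would list the machines that never halt, which is impossible. The capacity region is closed, so an algorithm as in (b) would eventually certify each exterior rational point. This would give an algorithm as in (a). ∎

Part (a) limits outer bounds. Take any family of valid outer bounds whose violations can be listed by an algorithm. It may use any number of auxiliary variables and enhanced channels. On some instance, there is a triple outside the capacity region that the whole family fails to exclude.

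Part (b) limits inner bounds. Every inner bound that can be evaluated to any prescribed accuracy is strictly smaller than the capacity region on some instance. This includes multi-letter bounds whose block length and auxiliary alphabet sizes are computable from the instance.

## V. Conclusion

We showed that the capacity region of the three-receiver AWGN BC with a prescribed finite constellation is uncomputable for the six regular members of group 4. One message of side information, held by the weakest receiver, is enough. The constellations in the proof are very large and have unbounded dimension. The result makes no claim about a fixed dimension, about the channel with only a power constraint, or about the members $\mathcal G_{14}\cup\mathcal G_{22}$ and $\mathcal G_{14}\cup\mathcal G_{25}$.
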